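# Nonparametric Estimation of Partial Overlap: The Cost of Many Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how the difficulty of estimating the overlap of $k$ densities depends on $k$. The $r$-th partial overlap is the integral of the pointwise $r$-th smallest density. We consider bounded densities on $[0,1]^d$ in a known Hölder ball of order $s$, with $n\ge k$ independent observations per group. For large $n$, the minimax absolute error is

$$n^{-\alpha}\Big(1+\frac{\log n}{D}\Big)^{-(1-\alpha)},\qquad \alpha=\frac{s}{2s+d},\qquad D=\sqrt{r(k+1-r)},$$

up to a factor of order $\log^2(2k)$ in each direction. The quantity $D$ enters as the approximate degree of a Boolean threshold function. The logarithmic gain available for two groups therefore lasts until about $(\log n)^2$ groups for the common overlap, but only until about $\log n$ groups for the median density. When $D\ge(\log n)^{1+\epsilon}$, the error is exactly of order $(\log k/n)^\alpha$ and a kernel plug-in estimator is rate optimal.

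*Some key words:* Approximate degree; Contact set; Minimax estimation; Overlap coefficient; Poissonization

*JEL Classification Number:* C13, C14.

## 1 Introduction

The overlap $\int\min\{f_1,f_2\}$ of two densities is the probability mass that two groups have in common. It goes back to Weitzman (1970), and Anderson, Linton and Whang (2009), henceforth ALW, use its complement to measure polarization. Comparisons of regions, cohorts or species often involve more than two groups. In their section on extensions, ALW suggest ranking $k$ densities at each point, $f_{(1)}(x)\le\dots\le f_{(k)}(x)$. This leads to the partial overlaps

$$\theta_r=\int f_{(r)}(x)\,dx,\qquad 1\le r\le k. \tag{1}$$

Thus $\theta_r$ is the volume lying under at least $k+1-r$ of the $k$ graphs. The common overlap is $\theta_1$, for which Eidous and Almasri (2026) propose kernel estimators. The envelope $\theta_k$ is the underlap coefficient of Zhang, Inácio and Wade (2026), and $1-\theta_k/k$ is the Bayes error for $k$ equally likely classes.

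Earlier work on optimal estimation concerns $L_1$ norms and distances, which correspond to $k=2$. Its main finding is that such a functional can be estimated more accurately than the underlying function, by a power of $\log n$. Lepski, Nemirovski and Spokoiny (1999) showed this for a Hölder signal in white noise. Sharp results were obtained by Cai and Low (2011) for normal means, by Jiao, Han and Weissman (2018) for discrete distributions, and by Han, Jiao and Mukherjee (2020) for Nikolskii–Besov balls with finite integrability index. The root-$n$ theory of ALW is of a different kind. It treats a fixed pair of densities and restricts their behavior near the contact set, where they coincide.

We ask how many groups can be compared before this gain is lost, and whether the answer depends on $r$. To our knowledge the question has not been considered. The usual analysis gives no reason to expect any dependence on $r$, since every order statistic is Lipschitz with constant one in the maximum norm.

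We find that, for Hölder densities and up to powers of $\log k$, the factor $\log n$ is divided by $D=\sqrt{r(k+1-r)}$. For the common overlap, the divisor is $\sqrt k$. For the median density, it is about $k/2$. The explanation comes from approximate inclusion–exclusion (Linial and Nisan (1990), Sherstov (2009)) and from Paturi's (1992) theorem on polynomial approximation of symmetric Boolean functions. Whether a point lies under $k+1-r$ graphs can be decided approximately by a polynomial each of whose terms involves only about $D$ groups. The variance cost of removing bias is then paid for $D$ groups at a time. Our lower bound shows that no estimator does substantially better.

## 2 Estimation

We observe $X_{i1},\dots,X_{in}$ from a density $f_i$ on $[0,1]^d$, for $i=1,\dots,k$. The densities have smoothness $s$ and are bounded by $B$, as specified in Section 3. Write

$$\ell=\log(2k),\qquad \eta(\nu,K)=\nu^{-\alpha}K^{\alpha-1},\qquad b(\nu,K)=1\big/\big\lfloor(\nu/K)^{1/(2s+d)}\big\rfloor .$$

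When $1/b$ is an integer, divide $[0,1]^d$ into cubes of side $b$. Let $P_b(x,y)$ be the kernel of the orthogonal projection onto the functions that are polynomials of degree less than $s$ on each cube. This kernel needs no boundary correction. The plug-in estimator is

$$\tilde\theta_r=\int\hat f_{(r)}(x)\,dx,\qquad \hat f_i(x)=\frac1n\sum_{j=1}^nP_b(x,X_{ij}),\qquad b=b(n,\ell). \tag{2}$$

Our estimator corrects the bias of (2) at each $x$, in three steps. The constants $C_1,\dots,C_4$ are chosen sufficiently large and $c_*\in(0,1)$ sufficiently small, depending only on the class of densities. We suppress $x$ where possible.

**Step 1: one group.** Let $\mathcal X$ be a Poisson process with intensity $\nu f$, and let $1\le p\le K$ be integers. We estimate $1(f(x)>t)$. Put $b=b(\nu,K)$, $\omega=Kb^{-s}$, $H=\lceil C_1K\rceil$ and

$$P^z(y)=P_b(x,y)+\sum_{l=1}^Hz^l\{P_{b/2^l}(x,y)-P_{b/2^{l-1}}(x,y)\}.$$

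Let $\hat e(\xi)$ be the sum of the coefficients of $z^0,\dots,z^H$ in the polynomial

$$\hat G(z)=\prod_{X\in\mathcal X}\{1+\mathrm i\xi P^z(X)/\nu\}.$$

This estimates $e^{\mathrm i\xi f(x)}$. Let $\kappa_p$ be the probability density proportional to $\{\sin(u/2p)/(u/2p)\}^{2p}$. Its characteristic function $\hat\kappa_p$ vanishes outside $[-1,1]$. For $0\le t\le B$, set

$$\tilde\chi(t)=\frac12+\frac1\pi\int_{e^{-K}/B}^{\omega}\hat\kappa_p(\xi/\omega)\,\mathrm{Im}\{e^{-\mathrm i\xi t}\hat e(\xi)\}\frac{d\xi}{\xi},\qquad \hat\chi(t)=\frac{\tilde\chi(t)+C_2e^{-K}}{1+2C_2e^{-K}}. \tag{3}$$

For other $t$, set $\hat\chi(t)=1(t<0)$.

**Step 2: combining the groups.** Now let $K=c_*\log n/D$. If $K<\max\{\ell^2,1/c_*\}$, take $\hat\theta_r=\tilde\theta_r$. Otherwise, let $J=\lceil\log K\rceil$ and, for $1\le j\le J$,

$$\nu_j=\frac{n}{16j^2},\qquad p_j=\lceil C_3j\ell\rceil,\qquad K_j=\lceil2^{-j}K+p_j+\log\log n\rceil,\qquad w_j=C_44^j\ell\,\eta(n,K).$$

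From each group take disjoint subsamples of independent Poisson sizes: a pilot with mean size $n/4$, and two subsamples with mean size $\nu_j$ for each $j$. If a group runs out of observations, return zero.

There is a multilinear polynomial $q_j$ of degree $O(jD)$ such that

$$0\le q_j(y)\le1,\qquad \Big|q_j(y)-1\Big(\sum_iy_i\ge k+1-r\Big)\Big|\le8^{-j},\qquad y\in\{0,1\}^k; \tag{4}$$

see Section A.2. Define

$$\hat S_j(t)=q_j(\hat\chi_1(t),\dots,\hat\chi_k(t)),$$

where $\hat\chi_i$ is (3) with parameters $(\nu_j,p_j,K_j)$, computed from the first stage-$j$ subsample of group $i$. The second subsamples give an independent copy $\hat S_j'$.

**Step 3: combining the stages.** Early stages have fine resolution in $t$, while late stages have small error in (4). To obtain both properties, put $\hat V_0=0$ and

$$\hat V_j(t)=\hat S_j(t+w_j)+\{1-\hat S_j(t+w_j)\}\,\hat S_j'(t-w_j)\,\hat V_{j-1}(t). \tag{5}$$

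Let $\hat\mu$ be the $r$-th smallest of the pilot density estimates at $x$, formed as in (2) with divisor $n/4$. With $W=\ell Kn^{-\alpha}$, set

$$Z(x)=\hat\mu-W+\int_{\hat\mu-W}^{\hat\mu+W}\hat V_J(t)\,dt. \tag{6}$$

The estimator $\hat\theta_r$ is $\int Z(x)\,dx$, truncated to $[0,B]$. Averaging over the subsample sizes removes the randomization without increasing the risk.

## 3 Asymptotic Properties

Fix $s>0$, $d\ge1$, $L>0$ and $B>1$.

ASSUMPTIONS.

(A1) The $X_{ij}$, $i\le k$, $j\le n$, are independent, and $X_{ij}$ has density $f_i$ on $[0,1]^d$.

(A2) Each $f_i$ is bounded by $B$. Its derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.

(A3) $2\le k\le n$ and $1\le r\le k$. Both may depend on $n$.

Nothing is assumed about where or how the densities meet. Define

$$R_n(k,r)=\inf_{\hat\theta}\sup_{f_1,\dots,f_k}E|\hat\theta-\theta_r|,\qquad \rho_n=n^{-\alpha}\Big(1+\frac{\log n}D\Big)^{-(1-\alpha)},$$

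where the supremum is over densities satisfying A2. Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants depending only on $(s,d,L,B)$.

THEOREM 1. *Under A1–A3, for $n\ge n_0$,*

$$c\,\ell^{-2}\rho_n\le R_n(k,r)\le\sup_{f_1,\dots,f_k}E|\hat\theta_r-\theta_r|\le C\,\ell^2\rho_n .$$

*If $\log n\ge CD\ell^2$, the factors $\ell^{-2}$ and $\ell^2$ can be replaced by $\ell^{-1}$ and $\ell$.*

Remarks.

1. For fixed $k$ the theorem gives the exact rate in $n$. For all sufficiently large $n$,

$$c\,\frac{D^{1-\alpha}}{\log(2k)}\le n^\alpha(\log n)^{1-\alpha}R_n(k,r)\le C\,D^{1-\alpha}\log(2k).$$

Up to logarithms, the constant grows like $k^{(1-\alpha)/2}$ for the common overlap and the envelope, and like $k^{1-\alpha}$ for the median density.

2. Suppose that $k=(\log n)^{a+o(1)}$ and $\min\{r,k+1-r\}=(\log n)^{a'+o(1)}$, with $0\le a'\le a$. Then

$$R_n(k,r)=n^{-\alpha}(\log n)^{-(1-\alpha)\{1-(a+a')/2\}_++o(1)} .$$

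A power of $\log n$ is gained over the density estimation rate $n^{-\alpha}$ precisely when $a+a'<2$.

3. The cost comes from singling out one rank. The average pairwise overlap equals $\sum_r(k-r)\theta_r/\binom k2$. It can be estimated at the two-group rate, with a constant free of $k$, by averaging pairwise estimates.

4. For $k=2$ our rate is faster than $(n\log n)^{-\alpha}$, the white noise rate of Han, Jiao and Mukherjee (2020). There is no conflict, because their lower bound concerns larger function classes and leaves Hölder balls open.

Beyond the transition at $D\approx\log n$, we can remove the logarithmic slack.

THEOREM 2. *Let $\epsilon>0$. Under A1–A3, if $D\ge(\log n)^{1+\epsilon}$ and $n\ge n_0$, then*

$$c\Big(\frac{\log k}n\Big)^\alpha\le R_n(k,r)\le\sup_{f_1,\dots,f_k}E|\tilde\theta_r-\theta_r|\le C\Big(\frac{\log k}n\Big)^\alpha,$$

*where $c$ and $n_0$ may also depend on $\epsilon$.*

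Remarks.

1. Since $D\ge\sqrt k$, the plug-in estimator is rate optimal for every $r$ once $k\ge(\log n)^{2+2\epsilon}$. For the median density, $k\ge2(\log n)^{1+\epsilon}$ is enough.

2. Both lower bounds use vanishing perturbations of $k$ densities that coincide on a cube. The difficulty thus arises near the configurations with a large contact set that motivate ALW.

## 4 Extensions

The upper bound in Theorem 1 covers any expression built from the densities by minima and maxima. An example is the maximum over regions of the minimum over the groups within a region. Such an expression exceeds $t$ exactly when $F(1(f_1>t),\dots,1(f_k>t))=1$, for a nonconstant monotone Boolean function $F$. The proof uses only monotonicity, the Lipschitz property in the maximum norm, and (4). It therefore applies with $D$ replaced by the approximate degree of $F$, defined in Section A.2. We have proved a corresponding lower bound only for order statistics.

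We do not determine the exact power of $\log k$ in Theorem 1. Also, $\hat\theta_r$ requires knowledge of $(s,L,B)$. It is designed to establish a rate, and we make no claim about its performance at moderate sample sizes.

## A Appendix

### A.1 Informal Discussion of the Proof Technique

For one group, $1(f(x)>t)$ can be estimated almost without bias whenever $|f(x)-t|$ is somewhat larger than $\eta(n,K)$. The price is a second moment $e^{CK}$. A multilinear polynomial of degree $D$ in independent estimates of this kind has second moment about $e^{CKD}$. Integration over $x$ absorbs a small power of $n$, so we can afford $K\approx\log n/D$.

The lower bound reverses this calculation. We build two priors for one group that usually put its density on opposite sides of a threshold, although their data distributions are within $e^{-K}$ of each other. We combine copies of these priors so that every term involving fewer than about $D$ such differences cancels, while the order statistic still moves. The resulting distance is $e^{-cKD}$ per cell, which cannot be detected when $KD$ is a large multiple of $\log n$.

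Moment matching is the method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The combination step adapts the composition of dual polynomials in complexity theory. Square nodes are due to Špalek (2008), and one-sided errors were exploited by Bun and Thaler (2013) and Sherstov (2013). Composition with an outer function of linear approximate degree is treated by Sherstov (2012).

### A.2 Proof of the Main Theorems

Throughout, $n$ is sufficiently large, and $\|\cdot\|_2$ is the $L_2$ norm of a random variable.

The approximate degree of $F:\{0,1\}^N\to\{0,1\}$ is the least degree of a real polynomial within $1/3$ of $F$ on $\{0,1\}^N$. We use the following result.

**Theorem (Paturi, 1992).** *Let $F$ be nonconstant and take the value $F_j$ on all inputs with $j$ ones. Put $\Gamma=\min\{|2j-N+1|:F_j\ne F_{j+1}\}$. The approximate degree of $F$ lies between two absolute constant multiples of $\sqrt{N(N-\Gamma)}$.*

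For the threshold function in (4), this gives an approximating polynomial $q$ of degree $O(D)$. On $\{0,1\}^k$, the polynomial $(3q+1)/5$ lies in $[0,2/5]$ or in $[3/5,1]$, according to the value of the threshold function. Compose it with $y\mapsto\Pr\{\mathrm{Bin}(m,y)>m/2\}$ for a suitable $m=O(j)$, and reduce using $y_i^2=y_i$. Hoeffding's inequality gives (4).

**Lemma A1.** *For the estimates in (2), and for their pilot versions,*

$$\sup_xE\max_i|\hat f_i(x)-f_i(x)|^2\le C(\ell/n)^{2\alpha}.$$

**Lemma A2.** *Let $f$ satisfy A2, $1\le p\le K\le\nu\le n$ and $K\ge\log\log n$. The statistic $\hat\chi(t)$ uses only the observations in the cube of side $b(\nu,K)$ containing $x$. It satisfies $0\le E\hat\chi(t)\le1$ and $\|\hat\chi(t)\|_2\le e^{CK}$. Moreover,*

$$|E\hat\chi(t)-1(f(x)>t)|\le Ce^{-p}\quad\text{whenever}\quad|f(x)-t|\ge Cp\,\eta(\nu,K).$$

**Proof of the upper bounds.** Order statistics are Lipschitz in the maximum norm, so Lemma A1 gives $E|\tilde\theta_r-\theta_r|\le C(\ell/n)^\alpha$. This is the upper bound in Theorem 2. If $K<\max\{\ell^2,1/c_*\}$, then $1+\log n/D\le C\ell^2$, and the same bound is at most $C\ell^2\rho_n$.

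Suppose now that $K\ge\max\{\ell^2,1/c_*\}$. This holds in particular when $\log n\ge c_*^{-2}D\ell^2$. We show that the risk is at most $C\ell\eta$, where $\eta=\eta(n,K)\le C\rho_n$.

The mean subsample sizes in a group add up to less than $n/2$. Extending each sample to an infinite sequence, we may treat the subsamples as independent Poisson processes. This changes the risk by at most $Bke^{-cn}$, which is negligible. Lemma A2 applies at every stage.

*Bias.* Fix $x$ and write $\mu=f_{(r)}(x)$, $S_j=E\hat S_j$ and $V_j=E\hat V_j$. By multilinearity and independence, $S_j(t)=Eq_j(Y_1,\dots,Y_k)$, where the $Y_i$ are independent Bernoulli variables with means $E\hat\chi_i(t)$. In particular, $0\le S_j\le1$.

Since $p_j\eta(\nu_j,K_j)\le Cj^22^j\ell\eta$, the last assertion of Lemma A2 applies whenever $|f_i(x)-t|\ge w_j$, provided $C_4$ is large. Its error is at most $8^{-j}/k$, provided $C_3$ is large. If $\mu\ge t+w_j$, at least $k+1-r$ densities are at least $t+w_j$. If $\mu\le t-w_j$, at least $r$ densities are at most $t-w_j$. A union bound and (4) give

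$$|S_j(t)-1(\mu>t)|\le\varepsilon_j:=2\cdot8^{-j}\qquad\text{if }|\mu-t|\ge w_j.$$

By independence, the means also satisfy (5), and so $0\le V_j\le1$. The recursion has four consequences:

- If $\mu\ge t$, then $V_j(t)\ge V_{j-1}(t)-\varepsilon_j$.
- If $\mu\ge t+2w_j$, then $V_j(t)\ge1-\varepsilon_j$.
- If $\mu\le t$, then $V_j(t)\le V_{j-1}(t)+\varepsilon_j$.
- If $\mu\le t-2w_j$, then $V_j(t)\le2\varepsilon_j$.

Hence, for every $j\le J$, we have $|V_J(t)-1(\mu>t)|\le C8^{-j}$ when $|\mu-t|\ge2w_j$. Over any interval of length $2W$,

$$\int|V_J(t)-1(\mu>t)|\,dt\le4w_1+C\sum_{j<J}8^{-j}w_{j+1}+C8^{-J}W\le C\ell\eta,$$

where we used $8^{-J}\le K^{-2}$. If $\hat V_J(t)$ in (6) is replaced by $1(\mu>t)$, the result is $\mu$ truncated to $[\hat\mu-W,\hat\mu+W]$. Conditioning on the pilot and using Lemma A1,

$$|EZ(x)-\mu|\le C\ell\eta+E(|\hat\mu-\mu|-W)_+\le C\ell\eta+\frac{E|\hat\mu-\mu|^2}{W}\le C\ell\eta. \tag{7}$$

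*Variance.* By Möbius inversion, a monomial of degree $m$ in $q_j$ has coefficient at most $2^m$ in absolute value. There are at most $k^m$ such monomials. Since the groups are independent and $K_j\ge\ell$,

$$\|\hat S_j(t)\|_2\le\sum_{m\le CjD}(2ke^{CK_j})^m\le e^{CjDK_j}.$$

Independence in (5) then gives $\|\hat V_J(t)\|_2\le\exp(CD\sum_jjK_j)$. We have $\ell\le\sqrt K$, $J\le1+\log K$ and $\log\log n=\log(KD/c_*)\le2\log K+\ell$. Therefore

$$\sum_{j\le J}jK_j\le C(K+J^3\ell+J^2\log\log n)\le CK.$$

These constants do not depend on $c_*$. We can thus fix $c_*$ so that $\|\hat V_J(t)\|_2\le n^\gamma$, where $\gamma=d/\{4(2s+d)\}$. It follows that $\|Z(x)-\mu\|_2\le CWn^\gamma$.

All the cubes used have side at most $C\bar b$, where $\bar b=(\log^2n/n)^{1/(2s+d)}$. By the Poisson property, $Z(x)$ and $Z(x')$ are independent when $|x-x'|>C\bar b$. Consequently,

$$\mathrm{var}\Big(\int Z(x)\,dx\Big)\le C\bar b^dW^2n^{2\gamma}\le n^{-2\alpha-2\gamma}(\log n)^C\le\eta^2.$$

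Together with (7), this proves the upper bounds. ∎

We next construct the densities for the lower bounds. Put $h=\min\{r,k+1-r\}$, and let $M(a)$ be the $h$-th largest coordinate of $a\in[-1,1]^k$. Set $\iota=1$ if $r\ge(k+1)/2$, and $\iota=-1$ otherwise.

Fix two small disjoint closed cubes $U,U'\subset(0,1)^d$ of equal size. Fix a smooth function $\varphi_0$ with $|\varphi_0|\le1$ and $\int\varphi_0=0$, equal to $0$ on $U$ and to $1$ on $U'$. Let

$$f_i^0=1-c_1\varphi_0\quad(i<r),\qquad f_i^0=1+c_1\varphi_0\quad(r\le i<k),\qquad f_k^0=1.$$

Given $1\le\lambda\le\log^2n$, put $b=(\lambda/n)^{1/(2s+d)}$ and $A=c_1b^s$. Choose $N_b\asymp b^{-d}$ disjoint cubes of side $b$ in each of $U$ and $U'$, with lower corners $x_j$ and $x_j'$. We call the $j$-th pair of cubes a cell. Fix a smooth nonzero $\varphi$, with $0\le\varphi\le1$, supported inside the unit cube. For $a_{ij}\in[-1,1]$, define

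$$f_i=f_i^0+\iota A\sum_{j\le N_b}a_{ij}\varphi_j,\qquad \varphi_j(x)=\varphi\Big(\frac{x-x_j}b\Big)-\varphi\Big(\frac{x-x'_j}b\Big).$$

For small $c_1\le1/4$, these are densities satisfying A2. On $U'$, the $r$-th smallest is always $f_k$. Hence

$$\theta_r(f)=\theta_r(f^0)+\iota Ab^d\Big(\int\varphi\Big)\sum_{j\le N_b}\{M(a_{1j},\dots,a_{kj})-a_{kj}\}. \tag{8}$$

Let $\mathbb P_{i,a}$ be the law of a Poisson process on the first cell with intensity $2n(f_i^0+\iota Aa\varphi_1)$. For a signed measure $\sigma$ on $[-1,1]^I$, where $I$ is a set of groups, let $\|\sigma\|$ be its total variation norm and put

$$\|\sigma\|_*=\Big\|\int\bigotimes_{i\in I}\mathbb P_{i,a_i}\,\sigma(da)\Big\|.$$

We have $\|\sigma\|_*\le\|\sigma\|$, and both quantities are multiplicative over products on disjoint sets of groups.

**Lemma A3.** *Let $\Lambda$ be a signed measure on $[-1,1]^k$ such that*

$$\int d\Lambda=\int a_k\,d\Lambda=0,\qquad\|\Lambda\|\le4,\qquad\|\Lambda\|_*\le n^{-2},\qquad\Delta:=\int M\,d\Lambda\ge(\log n)^{-3}.$$

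*Then $R_n(k,r)\ge c\Delta(\lambda/n)^\alpha$.*

Given $\beta\in(0,1]$, call a coordinate *high* if it equals $\beta$ and *low* if it is at most $0$. Let $\varepsilon_0$ be the small absolute constant chosen in the next lemma. A *switch* with parameters $(g,\beta,\tau)$ is a pair of probability measures $\pi_0,\pi_1$ on $[-1,1]^g$ such that

$$\pi_0(\text{all low})\ge1-\varepsilon_0/k,\qquad\pi_1(\text{one high, the rest low})\ge1-\varepsilon_0,\qquad\|\pi_1-\pi_0\|_*\le\tau.$$

The last bound must hold for every assignment of the coordinates to distinct groups.

**Lemma A4.** *There are absolute constants $\varepsilon_0,c_2,C_5>0$ with the following property. Given a switch with $g\le k-h$ and $\tau\le e^{-C_5\ell}$, there is a signed measure $\Lambda$ on $[-1,1]^k$ such that*

$$\int d\Lambda=\int a_k\,d\Lambda=0,\qquad\|\Lambda\|\le4,\qquad\|\Lambda\|_*\le2\tau^{c_2D/g},\qquad\int M\,d\Lambda\ge\beta/5.$$

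**Lemma A5.** *Let $K$ be an integer with $K\ge2e\lambda$.*

*(a) If $K\ge\ell$, there is a switch with $g=1$, $\beta=\varepsilon_0/(648K\ell)$ and $\tau=2(e\lambda/K)^{K/2}$.*

*(b) If $e^{3K}\le\varepsilon_0\sqrt g$, there is a switch on $g$ coordinates with $\beta=1$ and $\tau=2e^{3K}(e\lambda/K)^{K/2}$.*

**Proof of the lower bound in Theorem 1.** Take $K=\lceil C_6(\ell+\log n/D)\rceil$ and $\lambda=e^{-5}K$, with $C_6$ large. Then $1\le\lambda\le\log^2n$, and Lemma A5(a) gives a switch with $\tau\le e^{-K}\le e^{-C_5\ell}$. Lemma A4 gives $\|\Lambda\|_*\le2e^{-c_2KD}\le n^{-2}$ and $\Delta\ge c/(K\ell)\ge(\log n)^{-3}$. By Lemma A3,

$$R_n(k,r)\ge c\,\ell^{-1}n^{-\alpha}K^{\alpha-1}.$$

Finally, $K\le C\ell(1+\log n/D)$ in general, and $K\le C(1+\log n/D)$ when $\log n\ge D\ell$. ∎

**Proof of the lower bound in Theorem 2.** We may assume $\epsilon\le1$, and constants may now depend on $\epsilon$. Take

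$$g=\lfloor D^{\epsilon/(1+\epsilon)}\rfloor,\qquad K=\lfloor(\log g)/12\rfloor,\qquad\lambda=e^{-C_7}K.$$

Since $\sqrt k\le D\le k$ and $D\ge(\log n)^{1+\epsilon}$, we have

$$K\asymp\ell\to\infty,\qquad D/g\ge\log n,\qquad g\le\sqrt k\le k-h,\qquad e^{3K}\le g^{1/4}\le\varepsilon_0\sqrt g.$$

For a large constant $C_7$, Lemma A5(b) gives a switch with $\beta=1$ and $\tau\le e^{-C_5\ell}$. Also $1\le\lambda\le\log^2n$ for large $n$. Lemma A4 gives $\Delta\ge1/5$ and $\|\Lambda\|_*\le2\exp(-c_2C_5\ell\log n)\le n^{-2}$. Since $\lambda\asymp\log k$, Lemma A3 completes the proof. ∎

### A.3 Proofs of Lemmas

We use three standard properties of the projection kernel. It vanishes unless $x$ and $y$ lie in the same cube, it is bounded by $Cb^{-d}$, and it reproduces polynomials of degree less than $s$. With Taylor's formula, these give

$$\int P_b(x,y)^2dy\le Cb^{-d},\qquad\Big|\int P_b(x,y)f(y)\,dy-f(x)\Big|\le Cb^s. \tag{9}$$

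**Proof of Lemma A1.** Apply Bernstein's inequality, for fixed or Poisson sample size, and a union bound over the groups. With probability at least $1-e^{-v}$,

$$\max_i|\hat f_i(x)-f_i(x)|\le C\Big\{b^s+\Big(\frac{\ell+v}{nb^d}\Big)^{1/2}+\frac{\ell+v}{nb^d}\Big\}.$$

Here $b^s\le C(\ell/n)^\alpha$ and $\ell/(nb^d)\le(\ell/n)^{2\alpha}\le1$. Integrating over $v>0$ gives the result. ∎

**Proof of Lemma A2.** Locality follows because the partitions are nested. Let $0\le\xi\le\omega$. For bounded complex $v$, the Poisson product formula is $E\prod_{X\in\mathcal X}\{1+v(X)\}=\exp(\nu\int vf)$. It gives

$$G(z):=E\hat G(z)=\exp\Big(\mathrm i\xi\int P^zf\Big),\qquad E|\hat G(z)|^2=|G(z)|^2\exp\Big(\frac{\xi^2}\nu\int|P^z|^2f\Big).$$

The constant term of $\int P^zf$ is real. By (9), the coefficient of $z^l$ is $O(b^s2^{-ls})$ for $l\ge1$. Since $\omega b^s=K$, we obtain $|G(z)|\le e^{CK}$ for $|z|\le2^{s/2}$, with $C$ independent of $H$. Cauchy's estimates and (9) now give

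$$|E\hat e(\xi)-e^{\mathrm i\xi f(x)}|\le|E\hat e(\xi)-G(1)|+|G(1)-e^{\mathrm i\xi f(x)}|\le Ce^{CK}2^{-sH/2}+CK2^{-sH}.$$

This is at most $e^{-2K}$ if $C_1$ is large.

On the circle $|z|=2^{-d}$, the triangle inequality and (9) give $\int|P^z|^2f\le Cb^{-d}$. Also $\omega^2b^{-d}/\nu=K^2/(\nu b^{2s+d})\le K$. Thus $\|\hat G(z)\|_2\le e^{CK}$ on this circle. By Cauchy's formula and Minkowski's inequality,

$$\|\hat e(\xi)\|_2\le\sum_{m\le H}2^{dm}e^{CK}\le e^{C'K}.$$

The remaining claims are immediate for $t\notin[0,B]$, so let $t\in[0,B]$. The distribution function of $\kappa_p$ is

$$\chi(u)=\frac12+\frac1\pi\int_0^1\hat\kappa_p(\xi)\sin(\xi u)\frac{d\xi}\xi .$$

In (3), the measure $d\xi/\xi$ has mass $\log(\omega Be^K)\le C(K+\log n)\le Ce^K$. This proves the second moment bound. The omitted frequencies below $e^{-K}/B$ contribute at most $e^{-K}$ to $\chi(\omega\{f(x)-t\})$. Hence

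$$|E\tilde\chi(t)-\chi(\omega\{f(x)-t\})|\le C_2e^{-K}$$

for large $C_2$. The affine correction in (3) puts the mean in $[0,1]$ and changes it by $O(e^{-K})$.

The normalizing integral of $\kappa_p$ is at least one, as is seen by restricting it to $[-1,1]$. Therefore

$$\int_{6p}^\infty\kappa_p(u)\,du\le\int_{6p}^\infty(2p/u)^{2p}du\le6\cdot9^{-p}.$$

Since $6p/\omega\le Cp\,\eta(\nu,K)$ and $p\le K$, the last assertion follows. ∎

**Proof of Lemma A3.** By the Jordan decomposition, $\Lambda=\tfrac12\|\Lambda\|(\Lambda_1-\Lambda_0)$ for probability measures $\Lambda_0,\Lambda_1$. Since $|M|\le1$, we have $\Delta\le\|\Lambda\|\le4$.

Define two priors by drawing the vectors $(a_{1j},\dots,a_{kj})$, $j\le N_b$, independently from $\Lambda_0$ or from $\Lambda_1$. By (8), the prior means of $\theta_r$ differ by at least $cA\Delta$. The prior standard deviations are $O(A/\sqrt{N_b})=o(A\Delta)$.

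Suppose that each group is observed through a Poisson process with intensity $2nf_i$. The cells are independent, and the data outside them have the same law under both priors. Since $N_b\le n$, the total variation distance between the two mixtures is at most

$$N_b\|\Lambda_1-\Lambda_0\|_*\le2/(n\Delta)=o(1).$$

With probability at least $1-ke^{-cn}$, every process has at least $n$ points. Any fixed-sample estimator can then be applied to $n$ randomly chosen points from each group.

Compare this estimator with the midpoint of the two prior means. The resulting test errs with probability at least $1/2-o(1)$ under one of the priors. By Chebyshev's inequality, under that prior the estimation error exceeds a quarter of the difference of the means with probability at least $1/2-o(1)$. Hence $R_n(k,r)\ge cA\Delta$. ∎

**Proof of Lemma A4.** *Layout.* Put

$$N=\max\{1,\lfloor(h-1)/g\rfloor\},\qquad m=\lfloor(k-h)/(Ng)\rfloor .$$

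Since $k-h\ge\max\{g,h-1,k/4\}$, we have $m\ge1$. Also $N\ge h/(4g)$ and $D^2\le hk$, so

$$N^2m\ge\frac{N(k-h)}{2g}\ge\frac{hk}{32g^2},\qquad N\sqrt m\ge\frac D{6g}. \tag{10}$$

Among the first $k-1$ coordinates form $N$ blocks, each consisting of $m$ sets of $g$ coordinates. At least $h-1$ coordinates remain. Fix $h-1-\lfloor N/2\rfloor$ of them at $\beta$, and the others at $0$.

For $a\in[-1,1]^{k-1}$, define

$$\Phi(a)=M(a,\beta)-M(a,0)\in[0,\beta].$$

If every coordinate of $a$ is high or low, then $\Phi(a)=\beta$ when exactly $h-1$ are high, and $\Phi(a)=0$ otherwise.

*One block.* Let $Q\ge14$ be an integer, to be chosen, and put $u=\lfloor\sqrt{m/Q}\rfloor$. Consider the $u+2$ nodes $\{0,1\}\cup\{Qj^2:1\le j\le u\}$. Give them weights $v_t$ proportional to $1/\prod_{t'\ne t}(t-t')$, normalized by $v_0=-1$. These are divided difference weights, so they annihilate polynomials of degree at most $u$. Direct calculation gives

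$$|v_{Qj^2}|=\frac1{Qj^2-1}\cdot\frac{2(u!)^2}{(u-j)!\,(u+j)!}\le\frac2{Qj^2-1}.$$

Thus $\sum_j|v_{Qj^2}|\le7/Q$. Since the weights sum to zero, also $|v_1-1|\le7/Q$.

Let $\Pi_t$ be the law of a block in which $t$ uniformly chosen sets are drawn from $\pi_1$ and the others from $\pi_0$, independently. Put $\Psi=\sum_tv_t\Pi_t$, which has total mass zero. Substituting $\pi_1=\pi_0+(\pi_1-\pi_0)$ gives

$$\Pi_t=\sum_{T\subset\{1,\dots,m\}}\frac{\binom t{|T|}}{\binom m{|T|}}\,(\pi_1-\pi_0)^{\otimes T}\otimes\pi_0^{\otimes T^c}.$$

The coefficient lies in $[0,1]$ at each node and is a polynomial in $t$ of degree $|T|$. So all terms with $|T|\le u$ cancel in $\Psi$. If $C_5\ge5$, then $m\tau\le\sqrt\tau/12$, and

$$\|\Psi\|_*\le3\sum_{j>u}(m\tau)^j\le\tau^{(u+1)/2}. \tag{11}$$

Let $G_0$ be $\Pi_0$ conditioned on all coordinates being low. Let $G_1$ be $\Pi_1$ conditioned on one coordinate being high and the rest low. These events have probabilities at least $1-\varepsilon_0$ and $1-2\varepsilon_0$. Hence

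$$G_1-G_0=\Psi+\Xi,\qquad\|\Psi\|\le3,\qquad\|\Xi\|\le6\varepsilon_0+14/Q=:\varepsilon'. \tag{12}$$

*All blocks.* By Paturi's theorem, the function $F(y)=1(\sum_jy_j=\lfloor N/2\rfloor)$ on $\{0,1\}^N$ has approximate degree at least $c_0N$, for an absolute $c_0>0$. Linear programming duality gives a function $\psi$ on $\{0,1\}^N$, orthogonal to all polynomials of degree less than $c_0N$, such that $\sum|\psi|=1$ and $\sum\psi F\ge1/3$. Suppressing the fixed coordinates, define

$$\sigma_0=\sum_y\psi(y)\bigotimes_{j\le N}G_{y_j}=\sum_{|T|\ge c_0N}c_T\,(G_1-G_0)^{\otimes T}\otimes G_0^{\otimes T^c},$$

where $c_T=\sum_y\psi(y)\prod_{j\in T}y_j$ and $|c_T|\le1$. Then $\|\sigma_0\|\le1$ and $\int\Phi\,d\sigma_0=\beta\sum\psi F\ge\beta/3$.

Insert (12) and expand. There are at most $3^N$ products, each with factors $G_0$, $\Psi$ or $\Xi$. Choose $\varepsilon_0$ and $Q$ so that $(\varepsilon')^{c_0/2}\le1/90$. The terms with at least $c_0N/2$ factors $\Xi$ then have total norm at most $9^N(\varepsilon')^{c_0N/2}\le1/10$. Delete them, and call the remainder $\sigma$. We have $\|\sigma\|\le2$ and

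$$\int\Phi\,d\sigma\ge\beta/3-\beta/10\ge\beta/5.$$

Each remaining term has more than $c_0N/2$ factors $\Psi$. So $\sigma$ has total mass zero. For large $C_5$, (11) gives

$$\|\sigma\|_*\le3^N\tau^{c_0N(u+1)/4}\le\tau^{c_0N(u+1)/8}\le\tau^{c_2D/g},$$

where the last step uses $u+1\ge\sqrt{m/Q}$ and (10). The measure $\Lambda=\sigma\otimes(\delta_\beta-\delta_0)$, with the last factor on coordinate $k$, has all the required properties. ∎

**Proof of Lemma A5.** We begin with a bound for one group. Let $\mathcal L_a=d\mathbb P_{i,a}/d\mathbb P_{i,0}$. The Poisson product formula gives $E\mathcal L_a\mathcal L_{a'}=e^{\lambda_iaa'}$ under $\mathbb P_{i,0}$, where

$$\lambda_i=2nA^2\int\varphi_1^2/f_i^0\le8c_1^2\lambda\le\lambda.$$

If a signed measure $\sigma$ on $[-1,1]$ annihilates polynomials of degree at most $K$, the Cauchy–Schwarz inequality yields

$$\|\sigma\|_*^2\le\sum_{j>K}\frac{\lambda^j}{j!}\Big(\int a^jd\sigma\Big)^2\le\|\sigma\|^2(e\lambda/K)^K. \tag{13}$$

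(a) We use the Bernstein–Walsh inequality in the following form. A polynomial $p$ of degree at most $K$ satisfies, for complex $z$,

$$|p(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^K\sup_{[-1,1]}|p|\le e^{K|z|}\sup_{[-1,1]}|p|. \tag{14}$$

Suppose that $|p|\le1$ on $[-1,0]$ and $|p|\le2k=e^\ell$ on $[-1,1]$. Put $q(z)=p(-\ell z^2/K)$. Then $|q|\le1$ on $[-1,1]$, and $|q|\le e^{5\ell}$ on $|z|\le2$ by (14).

The Taylor polynomial of $q$ of degree $\lceil8\ell\rceil\le9\ell$ differs from $q$ by at most one on the unit disc. It is therefore bounded by two on $[-1,1]$. Applying (14) to it gives $|q(z)|\le2e+1\le7$ for $|z|\le1/(9\ell)$. Thus $|p(z)|\le7$ for $|z|\le1/(81K\ell)$. Schwarz's lemma gives $|p(\beta)-p(0)|\le648K\ell\beta=\varepsilon_0$.

By homogeneity, every polynomial of degree at most $K$ satisfies

$$|p(\beta)-p(0)|\le\varepsilon_0\max\Big\{\sup_{[-1,0]}|p|,\ \frac1{2k}\sup_{[-1,1]}|p|\Big\}.$$

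The Hahn–Banach and Riesz theorems now give a signed measure $\Xi$ on $[-1,1]$ with $\|\Xi\|\le\varepsilon_0$ and $|\Xi|((0,1])\le\varepsilon_0/(2k)$, such that $\delta_\beta-\delta_0-\Xi$ annihilates these polynomials. In particular, its positive and negative parts $\Xi^\pm$ have the same mass $v\le\varepsilon_0$. Take

$$\pi_0=\frac{\delta_0+\Xi^+}{1+v},\qquad\pi_1=\frac{\delta_\beta+\Xi^-}{1+v}.$$

The first two properties of a switch are immediate, and (13) gives the third.

(b) Let $\zeta$ be the signed measure on $\{-j/K:0\le j\le K\}$ given by Lagrange extrapolation to the point $1$. Then $\delta_1-\zeta$ annihilates polynomials of degree at most $K$, and

$$\|\zeta\|\le\sum_{j=0}^K\frac{(2K)^K}{j!\,(K-j)!}\le(4e)^K\le e^{3K}.$$

Let $\pi=|\zeta|/\|\zeta\|$ and $\zeta'=d\zeta/d\pi$. We have $\int\zeta'd\pi=1$ and $|\zeta'|=\|\zeta\|$. Writing $\mathrm{Sym}$ for the average over permutations of the $g$ coordinates, put

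$$\Xi=\mathrm{Sym}(\zeta\otimes\pi^{\otimes(g-1)})-\pi^{\otimes g}.$$

Its density with respect to $\pi^{\otimes g}$ is $g^{-1}\sum_i\{\zeta'(a_i)-1\}$, an average of independent centered variables. Hence $\|\Xi\|\le\|\zeta\|/\sqrt g\le\varepsilon_0$. Moreover, $\Xi$ has total mass zero and is carried by vectors whose coordinates are all low. With $v=\|\Xi\|/2$, take

$$\pi_0=\frac{\pi^{\otimes g}+\Xi^+}{1+v},\qquad\pi_1=\frac{\mathrm{Sym}(\delta_1\otimes\pi^{\otimes(g-1)})+\Xi^-}{1+v}.$$

The first two properties of a switch hold. The difference $\pi_1-\pi_0$ equals $\mathrm{Sym}\{(\delta_1-\zeta)\otimes\pi^{\otimes(g-1)}\}/(1+v)$, so (13) gives the third. ∎
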